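# Coercivity and Lipschitz stability in boundary control of one-dimensional hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parametric boundary control problems with amplitude constraints are studied for semilinear, strictly hyperbolic systems on an interval or a network. For ordinary, parabolic and elliptic equations, Lipschitz stability of the optimal control in $L^\infty$ is known to be equivalent to a coercivity condition, provided that the parameter acts strongly enough. We show that coercivity is necessary for any dynamics with a sufficiently smooth reduced cost, if the parameter includes all bounded linear perturbations of the cost. For given characteristic speeds, it is sufficient for all data if and only if sets transported along reflected characteristics grow subexponentially. This is the case for time-independent speeds without a terminal cost. It is not the case if a terminal cost is admitted and two speeds on an edge have the same sign. On an interval with a long horizon, it is also not the case for an open dense set of systems with three or more time-dependent speeds. The solution of a strongly convex problem can then be discontinuous in $L^\infty$.

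**Keywords:** parametric optimal control, hyperbolic systems, boundary control, Lipschitz stability, coercivity, reflected characteristics.

## 1. Introduction

The natural norm for stability analysis in nonlinear control problems with amplitude constraints is that of $L^\infty$, because the nonlinearities are differentiable in this norm. Local Lipschitz stability in $L^\infty$ was characterized for ordinary differential equations by Dontchev and Malanowski (1999), and for parabolic and elliptic equations by Malanowski and Tröltzsch (1999, 2000). The answer is the same in all three cases. If the parameter acts strongly enough, stability is equivalent to coercivity of the Hessian on the controls that vanish where the constraints are strongly active.

In the elliptic paper the state is eliminated, and it is remarked that this device applies to other dynamics as well. Both directions of the proof, however, rely on a special structure: the reduced Hessian is a multiplication operator plus a compact, smoothing operator.

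Later characterizations use the theory of tilt and full stability; see Poliquin and Rockafellar (1998), Drusvyatskiy and Lewis (2013), Mordukhovich and Nghia (2014), and, for elliptic control, Qui and Wachsmuth (2019). There the perturbation is measured in the norm dual to that of the solution, which for control problems means $L^2$. For wave equations, second order conditions with distributed control were obtained by Kunisch and Meinlschmidt (2020). The lack of smoothing under boundary control appears in the study of Newton methods by Kröner, Kunisch and Vexler (2011). We know of no characterization of $L^\infty$-stability for hyperbolic boundary control, where the Hessian contains shifts along reflected characteristics.

This paper gives such a characterization for semilinear, strictly hyperbolic systems in one space dimension. There are three results.

1. Consider any dynamics for which the gradient of the reduced cost is of class $C^1$ in $L^\infty$. Stability under all bounded linear perturbations of the cost is equivalent to coercivity together with uniform invertibility in $L^\infty$ of certain restrictions of the Hessian (Theorem 4.4). No compactness is needed.
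2. We attach to a hyperbolic system an exponent $\theta\ge0$, which measures how fast sets spread along reflected characteristics. Coercivity implies stability for all data if and only if $\theta=0$ (Theorem 5.4).
3. Both alternatives occur in basic situations (Theorem 6.2). The classical equivalence holds on every network with time-independent speeds and no terminal cost. On an interval with a terminal cost, it holds for all data exactly when no two speeds have the same sign. With three or more time-dependent speeds and a long horizon, it generically fails for some data, even without a terminal cost.

In Example 6.3, a strongly convex problem with constant coefficients and one real parameter $h$ has the solution $u_0=0$, while $\|u_h\|_\infty=1$ for every $h\ne0$.

Several tools are borrowed. The passage from $L^\infty$ to $L^2$ by symmetry goes back, for linear operators, to Lax (1954). The weighted estimate of Section 5 is that of Combes and Thomas (1973). Its combination with subexponential growth is known from spectral theory (Sturm, 1993) and from sensitivity analysis of programs on graphs (Shin, Anitescu and Zavala, 2022). Comparison with the diagonal system is used by Neves, Ribeiro and Lopes (1986), and maps generated by reflected characteristics by John (1941). That spectra of weighted shifts depend on the space is classical (Antonevich, 1996). A related dependence on the norm occurs in boundary stabilization (Coron and Nguyen, 2015).

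Section 2 states the problem and reduces it to the control. Sections 3 and 4 prove sufficiency and necessity for general dynamics. Section 5 introduces $\theta$ and contains the principal result. Section 6 decides whether $\theta=0$ in particular cases.

## 2. Preliminaries

Let $\Omega$ be a finite network. Each edge is identified with $(0,1)$, and its ends are attached to nodes, which form a finite set $\Gamma$. An interval corresponds to one edge and $\Gamma=\{0,1\}$. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$.

On each edge the state has finitely many components $y_i$, with speeds $\lambda_i(t,x)$. We write $D_i=\partial_t+\lambda_i\partial_x$. At each node, $y^{in}$ collects the traces of the components whose characteristics enter an edge there, and $y^{out}$ the traces of those that leave. See Bastin and Coron (2016) for models of this type.

For $h$ in a Banach space $\mathcal P$, near a reference value $h_0$, consider the problem

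$$(\mathrm O_h)\qquad \text{minimize}\quad \int_Q\varphi(y,h)+\int_\Sigma\psi(y^{out},u,h)+\int_\Omega\varphi_T(y(T),h)$$

subject to

$$D_iy_i=f_i(y,h)\ \text{ in }Q,\qquad y^{in}=b(y^{out},u,h)\ \text{ on }\Sigma,\qquad y(0)=y^0, \tag{1}$$

$$u\in\mathcal U=\{u\in L^\infty(\Sigma;\mathbb R^m)\mid q\le u_l\le r,\ l=1,\dots,m\}.$$

Here $q<r$, and $y^0$ is bounded. The data may also depend on time and position. States are sought in the space $W$ of bounded functions $y$ with all $D_iy_i$ bounded. Such functions have bounded traces on $\Sigma$ and at $t=0,T$. We assume:

**(A1)** On each edge the speeds belong to $C^1([0,T]\times[0,1])$. At every point they are nonzero and pairwise different.

**(A2)** The functions $f,b,\varphi,\psi,\varphi_T$ are measurable in time and position, and of class $C^2$ in the state and the control. On bounded sets they are bounded and Lipschitz in $(y,u,h)$, together with these derivatives, uniformly in time and position.

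LEMMA 2.1 *Let $\mathsf A,\mathsf B$ be bounded measurable matrix functions. For bounded $w,k,z^0$, the system*

$$D_iz_i=(\mathsf Az)_i+w_i,\qquad z^{in}=\mathsf Bz^{out}+k,\qquad z(0)=z^0$$

*has a unique solution in $W$. The solution and its traces are bounded by*

$$c\Big(\|k\|_\infty+\|z^0\|_\infty+\max_i\operatorname*{ess\,sup}_{\mathcal C}\int_{\mathcal C}|w_i|\,dt\Big),$$

*where $\mathcal C$ runs over the characteristics of the $i$-th family.*

*Proof* Integration along characteristics gives a fixed point equation for $(z,z^{out})$. Use the norm

$$\|e^{-Lt}z\|_\infty+(1+2\|\mathsf B\|_\infty)\|e^{-Lt}z^{out}\|_\infty .$$

The terms containing $\mathsf A$ acquire a factor $1/L$. Crossing an edge takes at least the time $\tau_0=1/\max|\lambda_i|$, so the dependence of the new $z^{out}$ on the old one acquires a factor $e^{-L\tau_0}$. For large $L$ the map is a contraction. The source $w_i$ enters only through its integrals along characteristics. □

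Suppose that (1) has a solution for $(u_0,h_0)$, where $u_0\in\mathcal U$. By Lemma 2.1 and the implicit function theorem, it has a solution for all nearby $(u,h)$. Let $F(u,h)$ be the corresponding cost.

Put $\hat p_i=|\lambda_i|p_i$ and $\mathcal H=\psi+\hat p^{in}\cdot b$. The adjoint system is

$$-\partial_tp_i-\partial_x(\lambda_ip_i)=\partial_{y_i}(\varphi+p\cdot f),\qquad \hat p^{out}=\partial_{y}\mathcal H,\qquad p(T)=\partial_y\varphi_T .$$

After reversal of time it is covered by Lemma 2.1. Integration by parts shows that the gradient of $F(\cdot,h)$ is the bounded function $g(u,h)=\partial_u\mathcal H$. Our last assumption is:

**(A3)** The system (1) has a solution in $W$ for $(u_0,h_0)$, and $u_0$ is *stationary* for $h_0$, that is, $(g(u_0,h_0),u-u_0)\ge0$ for all $u\in\mathcal U$.

We regard controls as scalar functions on $X=\Sigma\times\{1,\dots,m\}$, and $(\cdot,\cdot)$ is the inner product of $L^2=L^2(X)$. The implicit function theorem, applied to the state and adjoint systems together, yields the following property.

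**(F)** Near $(u_0,h_0)$, the functional $F(\cdot,h)$ is differentiable on $L^\infty$ with gradient $g(u,h)\in L^\infty$. The map $g$ is Lipschitz in $h$, uniformly in $u$. Its Fréchet derivative $g_u(u,h)\in\mathcal L(L^\infty)$ exists and is jointly continuous. The control $u_0\in\mathcal U$ is stationary for $h_0$.

*Sections 3 and 4 use only (F), on an arbitrary finite measure space $X$.*

Put $d_0=g(u_0,h_0)$ and $H=g_u(u_0,h_0)$. The operators $g_u$ are symmetric, being second derivatives. By duality and the Riesz–Thorin theorem, any symmetric $K\in\mathcal L(L^\infty)$ satisfies

$$\|Kv\|_p\le\|K\|_{\mathcal L(L^\infty)}\|v\|_p,\qquad 1\le p\le\infty. \tag{2}$$

Hence $H$ extends to $L^2$, and

$$F(u+v,h)=F(u,h)+(g(u,h),v)+\tfrac12(Hv,v)+o(1)\|v\|_2^2 \tag{3}$$

as $\|u-u_0\|_\infty+\|v\|_\infty+\|h-h_0\|\to0$.

For $\alpha>0$ define

$$Z_\alpha=\{|d_0|\le\alpha\},\qquad I_\alpha=\{q+\alpha<u_0<r-\alpha\}.$$

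Then $I_\alpha\subset Z_\alpha$ up to a null set. By $L^p(D)$ we denote the functions in $L^p$ that vanish outside $D$. We shall compare three properties.

**(LC)** There are $\sigma,\rho,\ell>0$ such that, for $\|h-h_0\|\le\sigma$, the functional $F(\cdot,h)$ has a unique minimizer $u_h$ on $\{u\in\mathcal U\mid\|u-u_0\|_\infty\le\rho\}$. Moreover, $u_{h_0}=u_0$ and $\|u_{h'}-u_{h''}\|_\infty\le\ell\|h'-h''\|$.

**(AC)** (*coercivity*) There are $\alpha,\gamma>0$ such that $(Hv,v)\ge\gamma\|v\|_2^2$ for all $v\in L^2(Z_\alpha)$.

**(UI)** (*uniform invertibility*) There are $\alpha,\kappa>0$ such that, for every measurable $D$ with $I_\alpha\subset D\subset Z_\alpha$, the operator $H_D=1_DH$ is invertible on $L^\infty(D)$ and $\|H_D^{-1}\|\le\kappa$.

Both (AC) and (UI) persist when $\alpha$ is decreased. For $(\mathrm O_h)$, property (LC) also gives Lipschitz stability of the state and the adjoint state in $L^\infty$. For necessity we need the assumption of Malanowski and Tröltzsch (2000):

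**(SD)** (*strong dependence*) The parameter is $h=(h^0,h^1)$, where $h^1$ ranges over $L^\infty$, and $F(u,h)=F^0(u,h^0)+(h^1,u)$.

## 3. Lipschitz stability: sufficiency

We begin with the usual consequence of coercivity.

LEMMA 3.1 *Let (F) and (AC) hold, and let $\rho>0$ be small. Suppose that $\|h-h_0\|\le\rho$, that $u,w\in\mathcal U$ lie within distance $\rho$ of $u_0$ in $L^\infty$, and that $u$ is stationary for $h$. Then*

$$F(w,h)\ge F(u,h)+\tfrac\gamma8\|w-u\|_2^2 .$$

*In particular, there is at most one such stationary point.*

*Proof* Write $v=w-u=v^1+v^2$, where $v^1=1_{Z_\alpha}v$. Stationarity gives $g(u,h)v\ge0$ pointwise. For small $\rho$ we have $|g(u,h)|\ge\alpha/2$ outside $Z_\alpha$. Therefore

$$(g(u,h),v)\ge\tfrac\alpha2\|v^2\|_1\ge\tfrac{\alpha}{4\rho}\|v^2\|_2^2 .$$

By (AC) and Young's inequality, $\frac12(Hv,v)\ge\frac\gamma4\|v^1\|_2^2-c\|v^2\|_2^2$. The assertion follows from (3). □

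Let (AC) and (UI) hold with the same $\alpha$. Denote by $\mathcal V$ the set of $v\in L^2(Z_\alpha)$ with $q\le u_0+v\le r$ on $Z_\alpha\setminus I_\alpha$. No bound is imposed on $I_\alpha$. For $\delta\in L^\infty$ consider the accessory problem

$$(\mathrm{LO}_\delta)\qquad\text{minimize}\quad\tfrac12(Hv,v)+(d_0+\delta,v)\quad\text{over }v\in\mathcal V .$$

By (AC) it has a unique solution $v(\delta)$, which is Lipschitz in $\delta$ with respect to the $L^2$ norms. Also $v(0)=0$.

LEMMA 3.2 *We have $\|v(\delta'')-v(\delta')\|_\infty\le\kappa\|\delta''-\delta'\|_\infty$.*

*Proof* We follow the solution along a segment, as in Hager (1979). Put

$$\delta_s=\delta'+s(\delta''-\delta'),\qquad v_s=v(\delta_s),\qquad d_s^*=Hv_s+d_0+\delta_s .$$

The curves $v_s$ and $d_s^*$ are Lipschitz in $L^2$. They therefore have jointly measurable representatives that are absolutely continuous in $s$ at almost every point of $X$.

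Let $D_s=Z_\alpha\cap\{d^*_s=0\}$. By optimality, $D_s\supset I_\alpha$, and $u_0+v_s\in\{q,r\}$ on $Z_\alpha\setminus D_s$. The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. By Fubini's theorem, for almost every $s$,

$$\dot v_s\in L^2(D_s),\qquad 1_{D_s}(H\dot v_s+\delta''-\delta')=0 .$$

By (AC) this equation has only one solution in $L^2(D_s)$. By (UI) that solution is bounded by $\kappa\|\delta''-\delta'\|_\infty$. It remains to integrate in $s$. □

THEOREM 3.3 *If (F), (AC) and (UI) hold, then (LC) holds.*

*Proof* We use the contraction argument of Robinson (1980). Choose $\rho\le\alpha$ as in Lemma 3.1, and so small that $\|g_u-H\|\le1/(2\kappa)$ for $\|u-u_0\|_\infty\le\rho$ and $\|h-h_0\|\le\rho$. By Lemma 3.2, the map

$$w\mapsto v\big(g(u_0+w,h)-d_0-Hw\big)$$

is a contraction of the ball $\|w\|_\infty\le\rho$ when $h$ is close to $h_0$. It is Lipschitz in $h$, and so is its fixed point $w_h$.

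Put $u_h=u_0+w_h$. Since $\rho\le\alpha$, we have $u_h\in\mathcal U$. On $Z_\alpha$, the optimality conditions of the accessory problem are the stationarity conditions for $u_h$. Outside $Z_\alpha$ we have $u_h=u_0$, and $g(u_h,h)$ has the sign of $d_0$. Thus $u_h$ is stationary, and Lemma 3.1 completes the proof. □

## 4. Lipschitz stability: necessity

In Malanowski and Tröltzsch (2000), coercivity is derived from the stability of stationary points by the Fredholm alternative. We use neither compactness nor any assumption on stationary points other than the minimizers. The first step holds for arbitrary optimization problems.

PROPOSITION 4.1 *Let $\mathcal M\subset L^\infty$ be any set and $F:\mathcal M\to\mathbb R$ any function. Suppose that for $\|k\|_\infty<\sigma$ the function $F+(k,\cdot)$ has a minimizer $u_k$ on $\mathcal M$, and that*

$$\|u_{k'}-u_{k''}\|_p\le\ell\|k'-k''\|_p \tag{4}$$

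*for $p=\infty$. Then (4) holds for all $p\in[1,\infty]$. Moreover,*

$$F(u)+(k,u)\ge F(u_k)+(k,u_k)+\tfrac1{2\ell}\|u-u_k\|_2^2 \tag{5}$$

*whenever $u\in\mathcal M$ and $\|k\|_\infty+\ell^{-1}\|u-u_k\|_\infty<\sigma$.*

*Proof* The optimal value $V(k)$ satisfies

$$(k''-k',u_{k''})\le V(k'')-V(k')\le(k''-k',u_{k'}).$$

Hence $V$ is differentiable with gradient $u_k$.

Take a finite partition of $X$, and let $\mathbb E$ be the associated conditional expectation. On the finite-dimensional space of step functions, $V$ has the gradient $\mathbb Eu_k$, which is $\ell$-Lipschitz in the maximum norm. After mollification, its Jacobian is symmetric and has norm at most $\ell$ in the maximum norm. By (2) it has norm at most $\ell$ in $L^p$. Thus

$$\|\mathbb E(u_{k'}-u_{k''})\|_p\le\ell\|k'-k''\|_p$$

for step functions $k',k''$. Refining the partition removes $\mathbb E$. Since step functions are dense in $L^\infty$, we get (4).

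The case $p=2$ gives

$$V(k+j)\ge V(k)+(j,u_k)-\tfrac\ell2\|j\|_2^2. \tag{6}$$

Combine this with $F(u)+(k+j,u)\ge V(k+j)$ and take $j=-(u-u_k)/\ell$. The result is (5). □

In the rest of this section, (F), (SD) and (LC) are assumed. We fix $h^0$, write $F(u)=F(u,h_0)$ and $g(u)=g(u,h_0)$, and denote the increment of $h^1$ by $k$. Proposition 4.1 applies with $\mathcal M=\{u\in\mathcal U\mid\|u-u_0\|_\infty\le\rho\}$.

LEMMA 4.2 *Condition (AC) holds with $\gamma=1/\ell$ and any $\alpha<\sigma/2$.*

*Proof* *Step 1: removing the small part of the multiplier.* Put $k_s=-s\,1_{Z_\alpha}d_0$. By continuity there is a largest $s\in[0,1]$ with $u_{k_s}=u_0$. Suppose that $s<1$. For $u\in\mathcal U$ close to $u_0$, put

$$\Delta=F(u)-F(u_0)+(k_s,u-u_0),\qquad \eta=\int_{Z_\alpha}d_0(u-u_0)\ge0 .$$

By (5) and (3),

$$\Delta\ge\tfrac1{2\ell}\|u-u_0\|_2^2,\qquad \Delta\ge(1-s)\eta-c\|u-u_0\|_2^2 .$$

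Hence $(1+2\ell c)\Delta\ge(1-s)\eta$. For $s'>s$ close to $s$ it follows that $\Delta-(s'-s)\eta\ge\Delta/2$.

For $u=u_{k_{s'}}$ the left side is nonpositive, by minimality. So $u_{k_{s'}}=u_0$, a contradiction. Therefore $s=1$. Replacing $F$ by $F+(k_1,\cdot)$ and $\sigma$ by $\sigma/2$, we may assume that $d_0=0$ on $Z_\alpha$.

*Step 2: moving the solution into the interior.* Fix $v\in L^\infty(Z_\alpha)$. Put $w=|v|$ where $u_0\le(q+r)/2$, and $w=-|v|$ elsewhere. For small $t>0$, the controls $u_0+tw$ and $u_0+t(w\pm v)$ belong to $\mathcal M$. Define

$$\Phi_t(z)=\frac{F(u_0+tz)-F(u_0)}{t^2},\qquad \Psi_t(k)=\min_{u_0+tz\in\mathcal M}\big[\Phi_t(z)+(k,z-w)\big].$$

The minimum is attained at $z_t(k)=(u_{tk}-u_0)/t$, and $\Psi_t$ has the gradient $z_t(k)-w$. We have $\Psi_t(0)=0$. Since $(d_0,w)=0$, we also have $\Psi_t(k)\le\Phi_t(w)\le c$, independently of small $t$.

Fix $J\ge2$, and define

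$$k^1=0,\qquad e^j=z_t(k^j)-w,\qquad k^{j+1}=k^j+e^j/\ell\qquad(j\le J).$$

Since $\|k^{j+1}\|_\infty\le2\|k^j\|_\infty+\|w\|_\infty/\ell$, these functions are well defined for small $t$, and bounded in $L^\infty$ independently of $t$. By (6),

$$\Psi_t(k^{j+1})\ge\Psi_t(k^j)+\tfrac1{2\ell}\|e^j\|_2^2 .$$

Hence $\sum_{j\le J}\|e^j\|_2^2\le c_1$, with $c_1$ independent of $J$ and $t$. It follows that $\|k^j\|_2\le(jc_1)^{1/2}/\ell$ for all $j\le J$, and that $j\|e^j\|_2^2\le c_1/\log J$ for at least one $j\le J$. For this $j$,

$$\|e^j\|_2+|(k^j,e^j)|\le c(\log J)^{-1/2}. \tag{7}$$

*Step 3: two-sided variations.* Apply (5) with $k=tk^j$ to the two controls $u_0+t(w\pm v)$, and add. With $z=w+e^j$ we obtain

$$\Phi_t(w+v)+\Phi_t(w-v)\ge2\Phi_t(z)+2(k^j,e^j)+\ell^{-1}\|v\|_2^2 .$$

As $t\to0$, the left side tends to $(Hw,w)+(Hv,v)$. Since $(d_0,z)\ge0$, formula (3) gives $2\Phi_t(z)\ge(Hz,z)-o(1)$. By (7),

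$$(Hv,v)\ge\ell^{-1}\|v\|_2^2-c(\log J)^{-1/2}.$$

Let $J\to\infty$ and use the density of $L^\infty(Z_\alpha)$ in $L^2(Z_\alpha)$. □

LEMMA 4.3 *Condition (UI) holds with $\kappa=2\ell$.*

*Proof* We adapt the construction in Section 4 of Malanowski and Tröltzsch (2000). Let $\alpha$ be small, and let $I_\alpha\subset D\subset Z_\alpha$. Define $\hat u$ and $\hat d$ as follows.

- On $D$, let $\hat u$ be the projection of $u_0$ onto $[q+\alpha,r-\alpha]$, and put $\hat d=0$.
- Outside $D$, the value of $u_0$ is within $\alpha$ of a bound. Let $\hat u$ be that bound. Put $\hat d=d_0+\alpha$ if it is $q$, and $\hat d=d_0-\alpha$ if it is $r$.

Then $\hat u$ is stationary for $\hat k=\hat d-g(\hat u)$. Both $\|\hat u-u_0\|_\infty$ and $\|\hat k\|_\infty$ are $O(\alpha)$, uniformly in $D$. By Lemmas 4.2 and 3.1, $\hat u=u_{\hat k}$.

Take $\delta\in L^\infty(D)$, and put $v=(u_{\hat k-t\delta}-\hat u)/t$. Then $\|v\|_\infty\le\ell\|\delta\|_\infty$. For small $t$, the constraints remain inactive on $D$, and the multiplier keeps its sign outside $D$. Hence

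$$v\in L^\infty(D),\qquad 1_D\big(g(\hat u+tv)-g(\hat u)\big)=t\delta .$$

If $\alpha$ is small enough, independently of $D$, continuity of $g_u$ gives $\|H_Dv-\delta\|_\infty\le\frac12\|\delta\|_\infty$. Repeating the argument for the residual and summing a geometric series, we solve $H_Dv=\delta$ with $\|v\|_\infty\le2\ell\|\delta\|_\infty$. The solution is unique by (AC). □

Together with Theorem 3.3, the two lemmas prove the following.

THEOREM 4.4 *Let (F) hold. Then (AC) and (UI) together imply (LC). If (SD) holds, then (LC) implies both (AC) and (UI).* ■

## 5. Coercivity and the geometry of characteristics

We return to $(\mathrm O_h)$ and ask when (AC) alone suffices. Two classes of problems are considered: those *without terminal cost*, where $\varphi_T=0$, and those *with terminal cost*, where any $\varphi_T$ is admitted.

Let $e_i(t,x)\in\Sigma$ be the point at which the $i$-th characteristic through $(t,x)$ entered its edge. It is undefined if that characteristic comes from $t=0$.

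Let $\mathcal G$ consist of the maps that send the exit point of a characteristic of a given family to its entry point, together with their inverses. In the class with terminal cost we add the maps

$$e_i(T,x)\mapsto e_j(T,x),$$

for any two different families on the same edge. After end points are discarded, $\mathcal G$ is a finite set of $C^1$-diffeomorphisms between open intervals of $\Sigma$. It is closed under inversion, and the derivatives of its elements are bounded.

For measurable $A\subset\Sigma$, let $N(A)$ be the union of $A$ and its images under the maps of $\mathcal G$. With $|\cdot|$ denoting Lebesgue measure, put

$$\Lambda_k=\sup_{|A|>0}\frac{|N^k(A)|}{|A|},\qquad \theta=\lim_{k\to\infty}\frac{\log\Lambda_k}{k}. \tag{8}$$

Since $1\le\Lambda_{k+l}\le\Lambda_k\Lambda_l<\infty$, the limit exists and $\Lambda_k\ge e^{\theta k}$. The exponent $\theta$ depends only on the network, the horizon, the speeds and the class. We call $S_0=A$ and $S_k=N^k(A)\setminus N^{k-1}(A)$ the *shells* of $A$.

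LEMMA 5.1 *Let (A1)–(A3) hold. Then $H=H_0+H_1$, where both operators are symmetric and bounded on $L^2$, and*

$$|(H_1v,w)|\le c\|v\|_1\|w\|_1. \tag{9}$$

*Moreover, there is an integer $R$ such that $H_0v$ vanishes outside $N^R(A)$ whenever $v$ vanishes outside $A$.*

*Proof* Let $z$ solve the linearized system

$$D_iz_i=(f_yz)_i,\qquad z^{in}=b_yz^{out}+b_uv,\qquad z(0)=0 .$$

The usual Lagrangian calculation gives

$$(Hv,v)=\int_Qz^\top Mz+\int_\Sigma\binom{z^{out}}{v}^{\!\top}M_\Sigma\binom{z^{out}}{v}+\int_\Omega z(T)^\top M_Tz(T). \tag{10}$$

The bounded matrices $M,M_\Sigma,M_T$ are the Hessians of $\varphi+p\cdot f$, $\mathcal H$ and $\varphi_T$ at the reference point.

Let $\zeta$ solve the same system with $f_y$ replaced by its diagonal part. Then $\zeta_i$ is a bounded multiple of $\zeta_i^{in}\circ e_i$, and it vanishes where $e_i$ is undefined. A broken characteristic crosses at most $T/\tau_0$ edges. Hence $\zeta^{in}$ is a finite sum of bounded multiples of functions $v\circ G$, where $G$ is a composition of at most $T/\tau_0$ maps from $\mathcal G$. In particular, $\zeta$ and its traces are bounded in $L^p$ by $c\|v\|_p$.

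Identify $e_j$ with its time coordinate. We have $D_je_j=0$, and $\partial_te_j$ is bounded away from zero. For $i\ne j$ on the same edge, (A1) shows that

$$D_ie_j=(1-\lambda_i/\lambda_j)\,\partial_te_j$$

is bounded away from zero as well. So $e_j$ can serve as the variable of integration on a characteristic $\mathcal C$ of the $i$-th family. For almost every such $\mathcal C$,

$$\int_{\mathcal C}|\zeta_j|\,dt\le c\|v\|_1. \tag{11}$$

The difference $z-\zeta$ solves the full linearized system with $v=0$ and sources $\sum_{j\ne i}(f_y)_{ij}\zeta_j$. By Lemma 2.1 and (11), it is bounded by $c\|v\|_1$, and so are its traces.

Define $H_0$ by (10), with $z$ replaced by $\zeta$ and $M$ by its diagonal part. After changes of variables, $(H_0v,w)$ is a finite sum of integrals over $\Sigma$ of bounded multiples of $(v\circ G)(w\circ G')$. Here $G$ and $G'$ are compositions of bounded length of maps from $\mathcal G$. This gives the assertions on $H_0$.

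Consider the remaining terms in the bilinear form of (10). Those containing a factor $z-\zeta$ satisfy (9) by the bounds just proved. The others are integrals over $Q$ of bounded multiples of $\zeta_i(v)\zeta_j(w)$, with $i\ne j$. They satisfy (9) by (11), on integrating first along the $i$-th characteristics. □

PROPOSITION 5.2 *If (A1)–(A3) hold and $\theta=0$, then (AC) implies (UI).*

*Proof* Let $D\subset Z_\alpha$ and $\delta\in L^\infty(D)$. By (AC), the equation $H_Dv=\delta$ has a unique solution in $L^2(D)$, and $\|v\|_2\le c\|\delta\|_\infty$. We have to bound $\|v\|_\infty$.

Fix $\mu>0$ so small that

$$(2R+1)(e^{\mu R}-1)\|H_0\|_{\mathcal L(L^2)}\le\gamma/2 .$$

Let $A\subset\Sigma$ have positive measure, and choose $K\ge1$ with $e^{-2\mu K}|\Sigma|\le|A|$. Put $\omega=e^{-\mu k}$ on the shell $S_k$ for $k<K$, and $\omega=e^{-\mu K}$ on the rest of $\Sigma$. Since $\theta=0$,

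$$\|\omega\|_2^2\le m\Big(1+\sum_{k\ge0}e^{-2\mu k}\Lambda_k\Big)|A|\le c|A|, \tag{12}$$

with $c$ independent of $A$.

With respect to the level sets of $\omega$, the operator $H_0$ is a block matrix with at most $2R+1$ nonzero diagonals. Conjugation by $\omega$ multiplies the $l$-th diagonal by $e^{-\mu l}$. Each diagonal has norm at most $\|H_0\|$. Consequently

$$\|\omega H_0\omega^{-1}-H_0\|_{\mathcal L(L^2)}\le\gamma/2 .$$

Put $w=\omega v\in L^2(D)$ and test the equation with $\omega^2v$. This gives

$$(\delta,\omega w)=(\omega H_0\omega^{-1}w,w)+(H_1v,\omega w)\ge\tfrac\gamma2\|w\|_2^2-|(H_1w,w)|-|(H_1v,\omega w)| .$$

By (9) and the Cauchy–Schwarz inequality,

$$|(H_1w,w)|\le c\|\omega\|_2^2\|v\|_2^2,\qquad |(H_1v,\omega w)|\le c\|v\|_1\|\omega\|_2\|w\|_2 .$$

Hence $\|w\|_2\le c\|\omega\|_2\|\delta\|_\infty$. Since $\omega=1$ on $A$, (12) yields

$$\int_A|v|^2\le c|A|\,\|\delta\|_\infty^2 .$$

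The constant is independent of $A$ and $D$. As $A$ is arbitrary, (UI) follows. □

For the converse we use a special family of problems. Take

$$m=1,\qquad r=-q=1,\qquad f=0,\qquad \varphi=0,\qquad y^0=0,$$

and set every component of $y^{in}$ equal to $u$. Then $y_i=u\circ e_i$ wherever $e_i$ is defined. For $G\in\mathcal G$ and bounded $\beta$, a change of variables turns $\int\beta\,u\,(u\circ G)$ into one of the terms

$$\int_\Sigma\tilde\beta\,u\,y_i^{out},\qquad \int_\Omega\tilde\beta\,y_i(T)\,y_j(T),$$

with $\tilde\beta$ bounded. The second form occurs only in the class with terminal cost.

Now let $Bv=\sum_{G\in\mathcal G}\beta_G\,(v\circ G)$, with bounded $\beta_G$ and $\|B\|_{\mathcal L(L^2)}\le1$, and let $\mu>0$. By the above,

$$F(u,h)=\tfrac12(Hu,u)+(h,u),\qquad H=2\cosh\mu-B-B^*, \tag{13}$$

is the reduced cost of a linear-quadratic problem in the class considered. It is strongly convex in $L^2$, so it has a unique stationary point $u_h\in\mathcal U$, and $u_0=0$ for $h_0=0$. If $\|u_h\|_\infty<1$, then $Hu_h=-h$. Therefore

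$$\|H^{-1}h\|_\infty\ge1\quad\Longrightarrow\quad\|u_h\|_\infty=1, \tag{14}$$

where the inverse is taken in $L^2$.

PROPOSITION 5.3 *If $0<\mu<\theta/2$, then $B$ can be chosen so that $\|v\|_\infty/\|Hv\|_\infty$ is unbounded on $L^\infty\setminus\{0\}$.*

*Proof* For each $K\ge1$ choose a set $A_K$ with $|N^K(A_K)|\ge\frac12e^{\theta K}|A_K|>0$. If $A_K$ is divided into finitely many parts, one of them has the same property. So $|N^K(A_K)|$ can be made as small as we wish. One of the shells $S_k$ of $A_K$, with $k\le K$, satisfies

$$|S_k|\ge\frac{e^{\theta K}}{2K+2}\,|A_K| .$$

Order the set $\mathcal G$. For $s\in S_j$ with $j\ge1$, let $\pi(s)=G(s)$, where $G$ is the first map with $G(s)\in S_{j-1}$. Preimages under $\pi$ increase measure by at most a fixed factor.

Let $E$ be the set of those $s\in S_k$ for which none of $s,\pi(s),\dots,\pi^k(s)$ belongs to $\bigcup_{K'>K}N^{K'}(A_{K'})$. Choosing the sets $A_K$ successively small enough, we ensure that $|E|\ge|S_k|/2$ for every $K$.

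Fix $K$. For $0\le j\le k$, let $a_j^2$, with $a_j\ge0$, be the density of the image of Lebesgue measure on $E$ under $\pi^{k-j}$. Then $a_j$ is bounded and vanishes outside $S_j$. Moreover $\|a_j\|_2^2=|E|$ and $a_k=1_E$. Define

$$(B_Kv)(s)=\frac{a_j(s)}{a_{j-1}(\pi(s))}\,v(\pi(s))\qquad\text{if }a_j(s)>0,\ 1\le j\le k,$$

and $B_Kv=0$ elsewhere.

The change of variables formula gives $a_{j-1}^2(\pi(s))\ge a_j^2(s)/|\pi'(s)|$ almost everywhere. So the coefficient of $B_K$ is bounded independently of $K$. Since $\pi$ carries the measure $a_j^2\,ds$ to $a_{j-1}^2\,ds$, we have

$$\|B_K\|_{\mathcal L(L^2)}\le1,\qquad B_Ka_{j-1}=a_j,\qquad B_K^*a_j=a_{j-1},\qquad B_Ka_k=B_K^*a_0=0 .$$

By the choice of $E$, the sets $\bigcup_j\{a_j>0\}$ belonging to different $K$ are disjoint up to null sets. Hence $B=\sum_KB_K$ is a direct sum and has the required form.

For $v=\sum_{j=0}^k\sinh(\mu(j+1))\,a_j$, the relations above give

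$$Hv=\sinh(\mu(k+2))\,1_E .$$

On the other hand, $\|v\|_\infty\ge\sinh\mu\,\|a_0\|_\infty\ge\sinh\mu\,(|E|/|A_K|)^{1/2}$. Thus

$$\frac{\|v\|_\infty}{\|Hv\|_\infty}\ge c\,\frac{e^{(\theta/2-\mu)K}}{\sqrt{K+1}}\to\infty\qquad\text{as }K\to\infty. \qquad\square$$

We arrive at the principal result.

THEOREM 5.4 *Fix a network, a horizon and speeds satisfying (A1). Consider either the class without terminal cost or the class with terminal cost, and let $\theta$ be the corresponding exponent (8).*

*(i) If $\theta=0$, then (AC) implies (LC) for every problem of the class that satisfies (A2) and (A3). Under (SD), the two properties are equivalent.*

*(ii) If $\theta>0$, then the class contains a strongly convex linear-quadratic problem, with a scalar control and bounded measurable coefficients, for which (A2), (A3), (SD) and (AC) hold but (LC) fails. Its solutions satisfy $u_0=0$ and $\|u_h\|_\infty=1$ along a sequence $h\to0$ in $L^\infty$.*

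*Proof* Part (i) follows from Theorem 4.4 and Proposition 5.2. For (ii), take the functions $v$ of Proposition 5.3 and apply (14) to $h=Hv/\|v\|_\infty$. ■

## 6. The exponent in particular cases

A *cycle* is a sequence $s_0,\dots,s_L=s_0$ in $\Sigma$, together with maps $G_j\in\mathcal G$ such that $G_j(s_j)=s_{j+1}$. Its *multiplier* is $\prod_j|G_j'(s_j)|$. The cycle is *hyperbolic* if the multiplier differs from 1.

LEMMA 6.1 *If there is a hyperbolic cycle, then $\theta>0$. In that case the problem in Theorem 5.4(ii) can be chosen with continuous coefficients, and so that $\|u_h\|_\infty=1$ for every constant $h\ne0$.*

*Proof* Splitting the cycle at repeated points and reversing it if necessary, we may assume that $s_0,\dots,s_{L-1}$ are distinct and that the multiplier is $\nu>1$. Take disjoint neighborhoods $O_j$ of the points $s_j$, with indices modulo $L$. Take continuous functions $0\le\chi_j\le1$ with $\chi_j(s_j)=1$, whose supports are compact subsets of $O_j\cap G_j^{-1}(O_{j+1})$. Put

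$$Bv=\sum_j\chi_j\,|G_j'|^{1/2}\,(v\circ G_j).$$

Then $\|B\|_{\mathcal L(L^2)}\le1$, and $B$ and $B^*$ preserve nonnegativity and continuity.

On the values of a continuous function at the points $s_j$, the operator $B$ acts as a weighted cyclic shift, and $B^*$ acts as its inverse. This shift has a positive eigenvector with eigenvalue $e^{\mu}$, where $\mu=(\log\nu)/(2L)$. With this $\mu$ in (13),

$$H^{-1}1=\sum_{k\ge0}(2\cosh\mu)^{-k-1}(B+B^*)^k1 .$$

The terms of this series are continuous and nonnegative, and their values at $s_0$ are bounded below by a positive constant. So $H^{-1}1$ is essentially unbounded. Now (14) gives the last assertion, and Theorem 5.4(i) shows that $\theta>0$. □

THEOREM 6.2 *Let (A1) hold.*

*(i) Without terminal cost, $\theta=0$ on every network if the speeds do not depend on $t$. With terminal cost, $\theta=0$ on every network each of whose edges carries exactly two speeds, of the form $\pm c(x)$, where $c$ may depend on the edge.*

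*(ii) With terminal cost, $\theta>0$ if some edge carries two speeds of the same sign. On an interval, $\theta=0$ in all other cases.*

*(iii) Let $\Omega$ be an interval with $n$ speeds, and consider the class without terminal cost. If $n\le2$, then $\theta=0$. If $n\ge3$, then among the speeds satisfying $T\min|\lambda_i|>10$, those that have a hyperbolic cycle form an open and dense set in the $C^1$ topology.*

*Proof* (i) For time-independent speeds, the maps between entry and exit points are translations in time. For speeds $\pm c(x)$, the terminal maps are

$$t\mapsto2T-\int_0^1\frac{dx}{c(x)}-t .$$

In both cases every map of $\mathcal G$ acts on time as $t\mapsto\pm t+c_l$, with finitely many constants $c_1,\dots,c_L$. Hence $\Lambda_k\le2|\Gamma|(2k+1)^L$, where $|\Gamma|$ is the number of nodes.

(ii) Suppose that $\lambda_i>\lambda_j>0$ on an edge; negative speeds are treated symmetrically. The map $G:e_i(T,x)\mapsto e_j(T,x)$ is defined for times close to $T$ at the node $x=0$. As $t\to T$ we have

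$$G(t)\to T,\qquad G'(t)\to\frac{\lambda_i(T,0)}{\lambda_j(T,0)}>1 .$$

Taking $A=(T-\varepsilon,T)$ at this node and letting $\varepsilon\to0$, we get $\Lambda_k\ge(\lambda_i(T,0)/\lambda_j(T,0))^k$. So $\theta>0$.

In the remaining cases on an interval, there is either one speed or two speeds of opposite signs. Each point of $\Sigma$ then lies on a single broken characteristic. At $t=T$ this curve meets at most one other, and each of the two has at most $T/\tau_0+1$ points in $\Sigma$. So $N^k(A)$ is independent of $k$ beyond a fixed index, and $\theta=0$.

(iii) Extend the speeds to all real $t$, keeping them constant in $t$ outside $[0,T]$. Let $P_i(t)$ be the value at $x=1$ of the solution of $dt/dx=1/\lambda_i$ that starts from $t$ at $x=0$. The $P_i$ are increasing and bi-Lipschitz. The set $\mathcal G$ consists of the maps $(t,0)\mapsto(P_i(t),1)$ and their inverses, restricted to $\Sigma$.

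Number the speeds so that $1/\lambda_1<1/\lambda_2<\cdots$. By comparison, $a=P_1^{-1}P_2$ advances time by at least a fixed positive amount. For $n\le2$, the chains generated by $\mathcal G$ in $\Sigma$ therefore have bounded length, and $\theta=0$.

Let $n\ge3$. A hyperbolic cycle is a fixed point of a composition of the maps $P_i^{\pm1}$, at which the derivative differs from 1. It persists under $C^1$-small changes of the speeds. This proves openness.

For density we first produce a cycle. Replace $1/\lambda_3$ by $1/\lambda_3+\varepsilon$, where $|\varepsilon|\le\varepsilon_0$ and $\varepsilon_0>0$ is arbitrarily small. Let $b_\varepsilon=P_1^{-1}P_3$ be the resulting map. Choose $\tau<T/10$ that bounds all crossing times for $|\varepsilon|\le\varepsilon_0$. Then

$$t<a(t)\le t+2\tau,\qquad t<b_\varepsilon(t)\le t+2\tau .$$

Fix $t_0\in(3\tau,T-7\tau)$, and put $I=[t_0,a(t_0))$. Define $t_{j+1}=a^{-m_j}b_0(t_j)$, where the integer $m_j\ge0$ is determined by $t_{j+1}\in I$. The $m_j$ are bounded.

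The map $b_\varepsilon(t)$ is continuous and increasing in both $\varepsilon$ and $t$. By Gronwall's inequality, there is $\eta>0$ such that, for all $j$,

$$a^{-m_j}b_{\varepsilon_0}(t_j)\ge t_{j+1}+\eta,\qquad a^{-m_j}b_{-\varepsilon_0}(t_j)\le t_{j+1}-\eta .$$

Choose $i<l$ with $|t_l-t_i|<\eta$. Put $t_i(\varepsilon)=t_i$ and $t_{j+1}(\varepsilon)=a^{-m_j}b_\varepsilon(t_j(\varepsilon))$ for $i\le j<l$. By monotonicity,

$$t_l(-\varepsilon_0)<t_i<t_l(\varepsilon_0).$$

Hence there is an $\varepsilon$ of least modulus for which some $t_j(\varepsilon)$, with $i<j\le l$, equals one of $a^{-1}(t_i)$, $t_i$, $a(t_i)$.

For $\varepsilon=0$, all these iterates lie strictly between $a^{-1}(t_i)$ and $a(t_i)$. For the chosen $\varepsilon$ they therefore lie in the closed interval with these ends. Appending $a$ or $a^{-1}$ if necessary, we obtain a closed path of characteristics. All its times lie in $[t_0-3\tau,t_0+7\tau]\subset(0,T)$, so it is a cycle. It contains characteristics of the third family, and traverses them only from $x=0$ to $x=1$.

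If its multiplier equals 1, let $t=\xi(x)$ be one of these characteristics. Take a smooth bump function $\chi\ge0$, concentrated near a point of this curve and vanishing on the other third-family characteristics of the cycle. Add

$$\varepsilon'\,\chi(t,x)\,(t-\xi(x))$$

to $1/\lambda_3$. The cycle is preserved. By the variational equation, its multiplier becomes

$$\exp\Big(\varepsilon'M\int_0^1\chi(\xi(x),x)\,dx\Big),$$

where $M\ge1$ is the number of times the curve is traversed. This differs from 1 for every $\varepsilon'\ne0$. ■

The obstruction in part (ii) is already visible with constant coefficients.

EXAMPLE 6.3 Let $\Omega=(0,1)$, $T=1$ and $h\in\mathbb R$. Minimize

$$\frac12\int_0^1\Big(y_1(1,x)-\frac12y_2(1,x)\Big)^2dx+\int_0^1\Big(\frac{u^2}{24}+hu\Big)dt$$

subject to $|u|\le1$ and

$$\partial_ty_1+\partial_xy_1=0,\qquad \partial_ty_2+4\partial_xy_2=0,\qquad y_1(t,0)=y_2(t,0)=u(t),\qquad y(0)=0 .$$

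The problem is strongly convex, and $u_0=0$. Put $v(s)=u(1-s)$ and $w(s)=v(s)-\frac12v(s/4)$. In these variables,

$$(Hv)(s)=\tfrac1{12}v(s)+w(s)-2w(4s)\,1_{\{s<1/4\}} .$$

Let $v=3(3/2)^j-1$ on $(4^{-j-1},4^{-j})$, for $j\ge0$. Then $w=\frac34(3/2)^j-\frac12$ on the same interval, and substitution gives $Hv\equiv5/12$. The function $v$ is square integrable and unbounded. The argument leading to (14) shows that $\|u_h\|_\infty=1$ for every $h\ne0$.
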